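# Discounting and Annealing in the Generalized Natural Actor-Critic Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Natural Gradient (gNG) of Morimura, Uchibe, Yoshimoto and Doya adds $\iota$ times the Fisher information of the stationary state distribution to Kakade's metric. Since $\iota$ changes only the metric, one expects it to affect the speed of learning but not its outcome. We show, for exact gradients and tabular softmax policies, that it also changes what is learned. On reversible navigation tasks, gNG learning is exactly discounted natural policy gradient learning with discount factor $\gamma=(1-\iota)/(1+\iota)$. For general stochastic tasks, we identify the limit of the gNG and prove a sharp bound on the reward lost by the acting agent. When the optimum is unique, we also determine the exact exponent $\kappa$ at which the mixing time grows. If $\kappa>0$, the learning rate acts as a cooling schedule. Rates $c/n$ with $c>1/\kappa$, and small constant rates, trap the agent with positive probability. The optimal regret exponent over vanishing learning rates is $\max\{0,1-\rho/\kappa\}$, where $\rho$ and $\kappa$ are computable by linear programming.

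## 1 Introduction

Natural gradient methods for Reinforcement Learning (RL) ascend the average reward in a metric given by a Fisher Information Matrix (FIM). Kakade [2] used the FIM of the action distributions, and Morimura et al. [3] used that of the stationary state-action distribution. The generalized Natural Actor-Critic (gNAC) algorithm [1] connects the two by a parameter $\iota\in[0,1]$. Its authors suggested that the state term might strongly alter the mixing time, and left the analysis of the gNG open. In this paper, we ask which policy the gNG learns and what an agent earns while following it.

Later analyses concern mainly the objective value and the state-action distribution. Müller and Montúfar [4] proved linear convergence of the flows at both endpoints. Müller, Çaycı and Montúfar [5] bounded the rate at $\iota=1$ and identified the limiting distribution. Their results on policies assume discounting and positive occupancy of every state. For the average reward, Arda and Eryilmaz [6] give sharp rates in Kakade's geometry when every policy is ergodic, and Lee and Ryu [7] treat multichain tasks by clipping the policy. Mixtures of state and action entropy have been studied as regularizers [8], as has the hitting time [9]. Sampling noise is known to cause premature commitment to bad actions [10].

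These results do not answer our question. Under the assumptions of [1], the stationary probability of a state can tend to zero. The limiting distribution then says nothing about the policy at that state, although the agent may be there. We show that the gNG can teach it to stay, even with noiseless gradients.

In Section 3, we prove that $\iota$ is a discount factor on reversible tasks and find the limit of the gNG on general tasks. In Section 4, we determine the growth of the mixing time and the optimal regret exponent. That section adapts the critical depth of Hajek [11] and Holley and Stroock [12] to a landscape that the learning rule itself creates. Examples are given in Section 5.

## 2 Background of Generalized Natural Gradient Learning

We fix the setting and restate the gNG without coordinates.

### 2.1 Policy Gradient Reinforcement Learning

A finite Markov Decision Process (MDP) has states $\mathcal S$, state-action pairs $\mathcal X$, transition probabilities $p(s'|s,a)$, and expected rewards $r(s,a)$. Functions of the state are also regarded as functions on $\mathcal X$. We write $\langle\nu,f\rangle=\sum_{\mathcal X}\nu f$ and use $\|\cdot\|$ for the maximum norm.

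**Assumption 1** *The map from $\theta$ to $\pi(a|s;\theta)\propto\exp(\theta^\top\phi(s,a))$ is a bijection onto the strictly positive policies, and some state has at least two actions.*

**Assumption 2** *The state chain of a strictly positive policy is irreducible and aperiodic.*

Deterministic policies may have several recurrent classes. For a positive policy $\pi$, let $P$ be the transition matrix, $d$ its stationary distribution, and $\mu=d\pi$. The average reward is $\eta=\langle\mu,r\rangle$. We write $\bar f(s)=\sum_a\pi(a|s)f(s,a)$.

Let $\mathcal M$ be the polytope of distributions $\nu$ on $\mathcal X$ that satisfy the balance equation $\sum_a\nu(s',a)=\sum_{s,a}\nu(s,a)p(s'|s,a)$, and let $\eta^*=\max_{\mathcal M}\langle\nu,r\rangle$. The map $\pi\mapsto\mu$ is a diffeomorphism onto the positive elements of $\mathcal M$. The conditional means of the auxiliary functions of [1] form the linear space

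$$\mathcal N=\Big\{c+h(s)-\sum_{s'}p(s'|s,a)h(s')\;:\;c\in\mathbb R,\ h\in\mathbb R^{\mathcal S}\Big\}.$$

The tangent space of $\mathcal M$ is $\mathcal N^\perp$. Thus $f\in\mathcal N$ if and only if $\langle\nu,f\rangle$ is constant on $\mathcal M$.

Fix a state $o$ that has positive probability under some optimal $\nu$. Let $\Gamma(s,s')$ be the expected number of visits to $s'$ before hitting $o$, starting from $s$. It is zero if either argument is $o$.

We use the Markov chain tree formulas [13], in which a directed forest is weighted by the product of its transition probabilities. First, $d(s)$ is proportional to the total weight $W_s$ of the spanning trees directed to $s$. Second, for $s,s'\ne o$, the product $W_o\Gamma(s,s')$ is the total weight of the spanning forests with roots $o$ and $s'$ in which $s$ leads to $s'$. Hence the entries of $d$ and $\Gamma$ are ratios of polynomials in $\pi$ with nonnegative coefficients.

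### 2.2 Generalized Natural Gradient

The gNG is $(\bar F_a+\iota F_s)^{-1}\nabla_\theta\eta$, where $\bar F_a$ is Kakade's FIM and $F_s$ is the FIM of $d$. Throughout,

$$0<\iota\le1,\qquad \gamma\triangleq\frac{1-\iota}{1+\iota}.$$

We represent a direction in parameter space by the derivative $\omega$ of $\ln\pi$ along it, so that $\bar\omega=0$. The corresponding derivative of $\ln d$ is denoted by $u$. The inner product of two directions is

$$\langle\mu,\omega\omega'+\iota uu'\rangle=\langle\mu(\omega'+u'),\,\omega+\iota u\rangle,$$

and the derivative of $\eta$ along $\omega'$ is $\langle\mu(\omega'+u'),r\rangle$. Since $\mu(\omega'+u')$ ranges over $\mathcal N^\perp$, a direction $\omega$ is the gNG if and only if

$$\omega+\iota u-r\in\mathcal N.\tag{1}$$

This is equation (14) of [1]. We study gNAC with an exact critic, which is the iteration

$$\pi_{n+1}(a|s)\propto\pi_n(a|s)\exp(\alpha_n\omega_n(s,a)),\qquad t_n\triangleq\sum_{k<n}\alpha_k,\tag{2}$$

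where $\omega_n$ is the gNG at $\pi_n$. The learning rates $\alpha_n>0$ are deterministic. We call them *admissible* if $\alpha_n\to0$ and $t_n\to\infty$. As in [1], the agent follows one trajectory, with $a_n\sim\pi_n(\cdot|s_n)$. The initial state and the positive initial policy are arbitrary.

## 3 Generalized Natural Gradient as Discounting

We first prove an exact identity for reversible tasks, and then treat all MDPs that satisfy Assumption 2.

### 3.1 Discount Factor of gNG($\iota$)

In a *navigation task*, the states are the vertices of a connected non-bipartite undirected graph, with loops allowed. An action is a neighbor to move to, and the reward is symmetric: $r(s,s')=r(s',s)$. A reward $f(s')$ for arriving at a state is also covered, because by (1) it has the same gNG as $(f(s)+f(s'))/2$.

A policy is *reversible* if $\mu(s,s')=\mu(s',s)$. The uniform policy is an example. Ollivier [14] used this setting to interpret temporal difference learning as gradient descent. Let $V$ be the $\gamma$-discounted value function of $\pi$, and let $A(s,s')=r(s,s')+\gamma V(s')-V(s)$ be its advantage function.

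**Theorem 1** *On a navigation graph, a positive policy is reversible if and only if its gNG equals $A$ for every symmetric reward. From a reversible policy, with any learning rates, iteration (2) coincides with the discounted natural policy gradient iteration $\pi_{n+1}\propto\pi_ne^{\alpha_nA_n}$. If also $t_n\to\infty$, then $V_n$ tends to the optimal discounted value $V^*$.*

**Proof:** The function $z(s,s')=r(s,s')+\gamma V(s)+\gamma V(s')$ is symmetric. The Bellman equation gives $\bar z=(1+\gamma)V$, so $A=z-\bar z$.

Let $\pi$ be reversible. The policy proportional to $\pi e^{\alpha A}$ is the random walk with the symmetric edge weights $\mu e^{\alpha z}$. It is therefore reversible, with state-action distribution proportional to these weights. Differentiating at $\alpha=0$ gives $u=(1+\gamma)V+\text{const}$. Since $\iota(1+\gamma)=1-\gamma$,

$$A+\iota u-r=\gamma\big(V(s')-V(s)\big)+\text{const}\in\mathcal N.$$

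Thus $A$ is the gNG, and the two iterations agree by induction.

Conversely, suppose that $\omega=A$ for every symmetric reward. By (1), $\iota u-(1-\gamma)V\in\mathcal N$. If $c+h(s)-h(s')$ depends only on $s$, then $h$ agrees at the two ends of every walk of even length, so $h$ is constant. Hence $u=(1+\gamma)V+\text{const}$ and $\omega+u=z+\text{const}$. Both $\mu$ and $\mu(\omega+u)$ satisfy the balance equation, so

$$\sum_{s'}\big(\mu(s,s')-\mu(s',s)\big)z(s,s')=0\quad\text{for all }s.$$

The linear map $r\mapsto z$ on symmetric functions is injective, because $z=0$ forces $V=0$ and then $r=0$. It is therefore onto. Taking $z$ to be the indicator of an edge proves reversibility.

The last claim is standard [15]. Policy improvement makes $V_n$ increase to a limit, so $A_n\to A_\infty$. As $t_n\to\infty$, the policy concentrates on the maximizers of $A_\infty$. Then $\bar A_n=0$ gives $\max_{s'}A_\infty(s,s')=0$, which is the Bellman optimality equation. $\square$

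At $\iota=1$, the learned policy is greedy for the immediate symmetric reward. At $\iota=1/T$, where the metric is that of $T$-step trajectories [1, 3], the effective horizon $1/(1-\gamma)$ is $(T+1)/2$. Discounted updates need not be gradients of any function in the Euclidean metric [16]. Here the discounted natural update is an exact gradient of the undiscounted average reward in the gNG metric.

### 3.2 Limit of gNG($\iota$) in General MDPs

We need bounds that hold uniformly up to the boundary of the policy space. Below, $K$ denotes a constant independent of $n$, which may change from line to line. At $\iota=1$, the first claim of the next lemma is the boundedness of scaled projections [17].

**Lemma 1** *The gNG $\omega$ and its associated $u$ are bounded uniformly over positive policies. For bounded learning rates,*

$$\ln\frac{\pi_{n+1}}{\pi_n}=\alpha_n\omega_n+O(\alpha_n^2),\qquad \ln\frac{d_{n+1}}{d_n}=\alpha_nu_n+O(\alpha_n^2),\tag{3}$$

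*and $e^{-K\alpha_n}\Gamma_n\le\Gamma_{n+1}\le e^{K\alpha_n}\Gamma_n$ entrywise. The constants do not depend on the policy.*

**Proof:** Put $y=\omega+\iota u$, $\lambda=1/\iota-1\ge0$, and $q_\pi(f,v)=\langle\mu,(f+\lambda\bar f)v\rangle$. Then $\bar y=\iota u$ and $y+\lambda\bar y=\omega+u$. Hence $q_\pi(y,v)=0$ for every $v\in\mathcal N$.

For $v\ne0$, let $v_{\min}$ be the least nonzero value of $|v|$. We have

$$q_\pi(v,v)\ge\langle\mu,v^2\rangle\ge v_{\min}\langle\mu,|v|\rangle,\qquad |q_\pi(f,v)|\le\iota^{-1}\|f\|\langle\mu,|v|\rangle.$$

Consequently, for any sequence of positive policies,

$$v_k\to v\neq0\quad\Longrightarrow\quad\liminf_k\frac{q_{\pi_k}(v_k,v)}{\langle\mu_k,|v|\rangle}>0.\tag{4}$$

Suppose that $\|y_k\|\to\infty$ along some sequence of policies. A subsequence of $v_k=y_k/\|y_k\|$ converges to some $v\ne0$, and $v\in\mathcal N$ by (1). Then $q_{\pi_k}(v_k,v)=0$, contradicting (4). So $y$ is bounded, and hence so are $u$ and $\omega$.

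Along the curve of policies proportional to $\pi e^{\alpha\omega}$, each $\ln\pi(a|s)$ now has bounded first and second derivatives in $\alpha$. The same holds for the logarithm of a fixed monomial in $\pi$. It also holds for the logarithm of a positive sum of monomials, whose first derivative is a weighted mean and whose second is a weighted mean plus a weighted variance. The tree formulas give the remaining claims. $\square$

For a function $m:\mathcal X\to[0,\infty)$, define

$$w(s)=\min_am(s,a),\qquad \ell=m-w,\qquad g=\ell+\iota w.$$

Note that $\iota m\le g\le m$. A pair $(s,a)$ *leaves* $B\subset\mathcal S$ if $s\in B$ and $p(B^c|s,a)>0$. We call $m$ a *landscape* if it satisfies three conditions:

- **(L1)** $\min m=0$.
- **(L2)** For each nonempty proper $B\subset\mathcal S$, the minimum of $m$ over pairs leaving $B$ equals its minimum over pairs leaving $B^c$.
- **(L3)** $g+r\in\mathcal N$.

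Condition (L2) is an MDP form of max-balancing [18] and of the order balance equations of annealing [19]. Condition (L3) is an average-reward Bellman optimality equation for the reward $r+\iota w$, with advantage function $-\ell$. For $x\ge0$, let $G_x$ be the graph with an arc $s\to s'$ whenever $p(s'|s,a)>0$ for some $a$ with $m(s,a)\le x$.

**Lemma 2** *There is at most one landscape. For a landscape, reachability in each $G_x$ is symmetric, each set $\{m\le x\}$ is the support of an element of $\mathcal M$, and*

$$p(s'|s,a)>0\ \Longrightarrow\ w(s')\le m(s,a),\tag{5}$$

$$\langle\nu,g\rangle=\eta^*-\langle\nu,r\rangle\quad\text{for all }\nu\in\mathcal M.\tag{6}$$

**Proof:** Take an arc $s\to s'$ of $G_x$, and let $B$ be the set of states reachable from $s'$. No arc leaves $B$. By (L2), none enters it, so $s\in B$. This proves symmetry. It also proves (5), since either $s'=s$ or $s'$ has an outgoing arc in $G_{m(s,a)}$.

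Consider the policy on $\{w\le x\}$ that is uniform over the actions with $m\le x$. It stays in this set by (5), and all its states are recurrent by symmetry. It therefore has a stationary state-action distribution with support $\{m\le x\}$.

By (L3), $\langle\nu,g+r\rangle$ is constant on $\mathcal M$. We have $g\ge0$, and $g$ vanishes on $\{m=0\}$, which supports an element of $\mathcal M$. The constant is thus $\eta^*$, proving (6).

Suppose that $m\ne m'$ are landscapes. Let $x$ be the least value of $\min(m,m')$ on $\{m\ne m'\}$. We may assume that $m=x<m'$ at some pair. On $\{m\le x\}$ we have $m'\ge m$, and we claim that

$$g'-g\ge\iota(m'-m)\quad\text{on }\{m\le x\}.$$

If $w(s)<x$, then $w'(s)=w(s)$, so $g'-g=m'-m$. If $w(s)=x$, then $g=\iota m$, while $g'\ge\iota m'$. This proves the claim. An element $\nu\in\mathcal M$ with support $\{m\le x\}$ now has $\langle\nu,g'-g\rangle>0$, contradicting (6). $\square$

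**Theorem 2** *A landscape exists. For all admissible learning rates and initial policies,*

$$-\frac{\ln\mu_n}{t_n}\to m,\qquad-\frac{\ln d_n}{t_n}\to w,\qquad-\frac{\ln\pi_n}{t_n}\to\ell.\tag{7}$$

*Moreover, $\eta_n\to\eta^*$, $\omega_n\to-\ell$, and $u_n\to-w$.*

**Proof:** By (3), the sequence $-\ln\mu_n/t_n$ is bounded. Let $m$ be a limit point. The other two limits in (7) hold along the same subsequence. Condition (L1) holds because $\mu_n$ is a distribution. Condition (L2) holds because the stationary flows out of $B$ and into $B$ are equal.

Since $\sum_{k<n}\alpha_k^2=o(t_n)$, summing (3) and using (1) gives

$$\operatorname{dist}\big(\ln\pi_n+\iota\ln d_n-t_nr,\ \mathcal N\big)=o(t_n).$$

This gives (L3). Lemma 2 now proves (7), and (6) gives $\eta^*-\eta_n=\langle\mu_n,g\rangle\to0$.

For the last two limits, it suffices to show that $v_n=\omega_n+\iota u_n+g$ tends to zero. Indeed, $\bar\ell_n\to0$ by (7), so averaging over actions then gives $u_n\to-w$.

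The functions $v_n$ are bounded and lie in $\mathcal N$. Suppose that a subsequence tends to $v\ne0$. The constant value of $\langle\nu,v_n\rangle$ on $\mathcal M$ is $\langle\mu_n,v_n\rangle=\langle\mu_n,g\rangle$, which tends to zero. So $\langle\nu,v\rangle=0$ for all $\nu\in\mathcal M$. Let $x$ be the minimum of $m$ on the support of $v$. Since $g+\lambda\bar g_n=m+\lambda\bar\ell_n$,

$$q_{\pi_n}(v_n,v)=q_{\pi_n}(g,v)=\langle\mu_n,(m-x)v\rangle+\lambda\langle\mu_n,\bar\ell_nv\rangle.$$

The first term involves only pairs with $m>x$, so it is $o(\langle\mu_n,|v|\rangle)$ by (7). The second is also $o(\langle\mu_n,|v|\rangle)$, because $\bar\ell_n\to0$. This contradicts (4). $\square$

Thus every limit policy uses only actions with $\ell=0$. These are the Bellman-optimal actions after a bonus $\iota w$ is paid at the states that have become rare, and this bonus does not fade.

The landscape can be computed level by level, much like the dual limit of an entropic central path [20]. By (6), $\{m=0\}$ is the union of the supports of the optimal $\nu$. Suppose that $m$ is known on $\{m\le x\}\neq\mathcal X$. Give all other pairs a trial value $\xi\ge x$. The resulting function $g_\xi$ is affine in $\xi$ and strictly increasing on those pairs. At the next level $x'$ of $m$, we have $g_{x'}\le g$, with equality exactly on $\{m\le x'\}$. By Lemma 2, $x'$ is therefore the largest $\xi$ with $\max_{\mathcal M}\langle\nu,r+g_\xi\rangle\le\eta^*$, and $\{m\le x'\}$ is the union of the supports of the maximizers. Both are found by linear programming.

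### 3.3 Reward Lost by the Acting Agent

For $s\ne o$, consider strategies of finite expected duration that start at $o$, visit $s$, and stop at $o$. Let $C(s)$ be the infimum of $\mathbb E\sum(\eta^*-r)$ over such round trips. Put $C(o)=0$ and $C=\max_sC(s)$. The discount factor of Theorem 1 controls the loss in every MDP.

**Theorem 3** *We have $\max w\le C/(1+\iota)$. For admissible learning rates, almost surely,*

$$\liminf_{N\to\infty}\frac1N\sum_{n<N}r(s_n,a_n)\ \ge\ \eta^*-\frac{1-\gamma}{2}\,C.$$

*For every $\iota$, the constant $(1-\gamma)/2=\iota/(1+\iota)$ is best possible.*

**Proof:** By (L3) and (6), there is a function $h$ such that

$$g(s,a)=\eta^*-r(s,a)+h(s)-\sum_{s'}p(s'|s,a)h(s').\tag{8}$$

By optional stopping, the expected cost of a round trip is $\mathbb E\sum g$. We have $w(o)=0$, and by (5) each step raises $w$ by at most $\ell$. So $\sum\ell\ge w(s)$ on the way to $s$. The step taken from $s$ adds at least $\iota w(s)$ to $\sum g$. Hence $C(s)\ge(1+\iota)w(s)$.

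Apply the strong law for bounded martingale differences to (8) and to $\ell(s_n,a_n)-\bar\ell_n(s_n)$. Since $\bar\ell_n\to0$,

$$\eta^*-\frac1N\sum_{n<N}r(s_n,a_n)=\frac\iota N\sum_{n<N}w(s_n)+o(1)\quad\text{almost surely}.\tag{9}$$

The bound follows. Sharpness is shown in Section 5. $\square$

## 4 The gNAC Algorithm as Annealing

We now determine when the loss in (9) occurs and what it costs to avoid it. Learning rates are admissible unless stated otherwise. We add one assumption, which holds for almost every reward function.

**Assumption 3** *The optimal element $\nu^*$ of $\mathcal M$ is unique.*

Then $\mu_n\to\nu^*$. The states of $\nu^*$ form a single recurrent class $\mathcal S^*=\{w=0\}$, which is connected in $G_0$. Let $H(s)$ be the least $x\ge0$ for which $s$ and $o$ are connected in $G_x$, and define

$$\kappa\triangleq\max_s\big(H(s)-w(s)\big),\qquad\rho\triangleq\min\{m(s,a):m(s,a)>0\}.$$

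By (6) and (7),

$$\delta_n\triangleq\eta^*-\eta_n=e^{-(\rho+o(1))t_n}.\tag{10}$$

### 4.1 Traps and Mixing Time

A *trap* is a nonempty set of states, not containing $o$, that no pair with $\ell=0$ leaves.

**Lemma 3** *If $B$ is a trap, then $\kappa\ge\min\{\ell(s,a):(s,a)\text{ leaves }B\}>0$. Conversely, if $\kappa>0$, there are a set $B$ and a state $b\in B$ such that $w(b)=\min_Bw>0$ and every pair leaving $B$ has $m\ge w(b)+\kappa$. The set $Z=\{s\in B:w(s)=w(b)\}$ is then a trap.*

**Proof:** For the first claim, let $b$ minimize $w$ on the trap. Every path from $b$ to $o$ uses a pair that leaves the trap, and that pair has $m\ge w(b)+\ell$.

For the converse, let $b$ attain $\kappa$. Let $B$ consist of the states connected to $b$ in some $G_x$ with $x<H(b)$. Then $H=H(b)>0$ on $B$, so $B$ does not meet $\mathcal S^*$. Maximality of $H(b)-w(b)$ gives $w\ge w(b)$ on $B$. A pair leaving $B$ has $m\ge H(b)=w(b)+\kappa$. Finally, a pair at a state of $Z$ with $\ell=0$ has $m=w(b)$. It cannot leave $B$, and by (5) it cannot leave $Z$. $\square$

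Let $\tau_n$ be the least $k\ge1$ for which $k$ steps of the lazy chain $Q_n=(I+P_n)/2$ come within total variation $1/4$ of $d_n$, from every initial state. Laziness removes the effect of near-periodicity.

**Theorem 4** *The mixing time satisfies $\ln\tau_n/t_n\to\kappa$. Equivalently,*

$$\tau_n=(\eta^*-\eta_n)^{-\kappa/\rho+o(1)}.$$

**Proof:** For the lower bound, assume $\kappa>0$ and take $B$ from Lemma 3. Start the chain from $d_n(\cdot|B)$. Its law is always at most $d_n/d_n(B)$. By (7), it therefore leaves $B$ within $k$ steps with probability at most $ke^{-(\kappa-o(1))t_n}$. Since $d_n(B)\to0$, this gives $\tau_n\ge e^{(\kappa-o(1))t_n}$.

For the upper bound, we use the path method [12] with the Dirichlet form

$$\mathcal E_n(f)=\tfrac12\sum_{s,s'}d_n(s)P_n(s,s')\big(f(s)-f(s')\big)^2=\sum_sd_n(s)f(s)(f-P_nf)(s).$$

Join $s$ to $o$ by a simple path in $G_{H(s)}$. Each of its arcs carries stationary flow at least $e^{-(H(s)+o(1))t_n}$. The Cauchy–Schwarz inequality gives, for all $s$ and $f$,

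$$d_n(s)\big(f(s)-f(o)\big)^2\le\Lambda_n\mathcal E_n(f),\qquad 1\le\Lambda_n=e^{(\kappa+o(1))t_n}.\tag{11}$$

Let $\|\cdot\|_n$ be the norm of $L^2(d_n)$, and let $f$ have mean zero. Summing (11) gives $\|f\|_n^2\le|\mathcal S|\Lambda_n\mathcal E_n(f)$. Since $P_n$ is a contraction in this norm, we obtain, as in [21],

$$\|Q_nf\|_n^2\le\|f\|_n^2-\tfrac12\mathcal E_n(f)\le\Big(1-\frac1{2|\mathcal S|\Lambda_n}\Big)\|f\|_n^2.$$

Apply this repeatedly to centered indicator functions. Passing to the maximum norm costs a factor $(\min d_n)^{-1/2}=e^{O(t_n)}$. Hence $\tau_n=O(\Lambda_nt_n)$. $\square$

The lower bound applies equally to $P_n$. This confirms and quantifies the effect anticipated in [1]. The next proposition describes its dependence on $\iota$. Let $\Delta$ be the reward gap between the two best vertices of $\mathcal M$.

**Proposition 1** *If $\iota C/(1+\iota)<\Delta$, or if every deterministic policy has a single recurrent class, then $\kappa=0$. On a navigation task, if $\kappa>0$ at some $\iota$, then $\kappa>0$ at every larger $\iota\le1$.*

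**Proof:** Suppose that there is a trap, and choose a deterministic policy using only actions with $\ell=0$. It has one recurrent class in $\mathcal S^*$ and another in the trap. The latter gives a vertex $\nu\ne\nu^*$. By (6) and Theorem 3, $\Delta\le\iota\langle\nu,w\rangle\le\iota C/(1+\iota)$. This proves the first statement.

On a navigation task, apply Theorems 1 and 2 to the uniform initial policy. They show that $-\ell$ is the optimal $\gamma$-discounted advantage and that $w=(1+\gamma)(\max V^*-V^*)$. So $V^*$ is constant, say $v/(1-\gamma)$, on the trap $Z$ of Lemma 3. All optimal moves from $Z$ stay in $Z$ and have reward $v$.

For a walk from $Z$ with rewards $r_0,r_1,\dots$, put $\Sigma_k=\sum_{j\le k}\gamma^j(r_j-v)$. Every $\Sigma_k$ is nonpositive. Otherwise, at the first positive one we have $r_k>v$, and moving back and forth along that edge forever would beat $V^*$. Also, $\Sigma_0<0$ if the first move is not optimal, since $r_0\ge v$ would make oscillation on the first edge optimal.

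For $0\le\gamma'<\gamma$ and $\beta=\gamma'/\gamma$, summation by parts gives

$$\sum_j\gamma'^j(r_j-v)=(1-\beta)\sum_k\beta^k\Sigma_k.$$

This is zero for a walk of $\gamma$-optimal moves, and negative if the first move is not $\gamma$-optimal. Thus $Z$ remains a trap at $\gamma'$. $\square$

### 4.2 Critical Learning Rate and Optimal Regret

Define the regret as $R_N=\sum_{n<N}\psi_n$, where $\psi_n=\mathbb E\,g(s_n,a_n)\ge0$. By (8), it differs from $N\eta^*-\mathbb E\sum_{n<N}r(s_n,a_n)$ by a bounded amount.

**Theorem 5** *Suppose that $\kappa>0$.*

*(a) If $\liminf t_n/\ln n>1/\kappa$, then with positive probability the agent eventually stays forever in the set $B$ of Lemma 3. Consequently $R_N$ grows linearly, although $\eta_n\to\eta^*$.*

*(b) If $\alpha_n=c/(n+1)$ with $0<c<1/\kappa$, then $\ln R_N/\ln N\to\max\{0,1-c\rho\}$.*

*(c) With the infimum taken over all admissible learning rates,*

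$$\inf\ \limsup_{N\to\infty}\frac{\ln R_N}{\ln N}=\max\Big\{0,\,1-\frac\rho\kappa\Big\}.$$

**Proof:** *(i) Trapping.* Under the hypothesis of (a), choose $\varepsilon>0$ so that $\sum_ne^{-(\kappa-2\varepsilon)t_n}<\infty$ and $w>w(b)+2\varepsilon$ on $B\setminus Z$. Put $\sigma_n=e^{(w(b)+\varepsilon)t_n}d_n$, an invariant measure of $P_n$. By (3) and (7), the following hold for large $n$:

- $\sigma_n\ge1$ on $Z$, and $\sigma_n\le e^{-\varepsilon t_n}$ on $B\setminus Z$.
- The flow of $\sigma_n$ out of $B$ is at most $e^{-(\kappa-2\varepsilon)t_n}$.
- $\sigma_{n+1}\ge(1-K\alpha_n)\sigma_n$.

Fix a large $n_0$. Let $\zeta_{n_0}$ be the point mass at $b$, and set

$$\zeta_{n+1}=\mathbf 1_B\cdot\min(\zeta_nP_n,\sigma_{n+1}).$$

By induction, $\zeta_n(s)$ is at most the probability, given $s_{n_0}=b$, of staying in $B$ until time $n$ and then being at $s$. Also $\zeta_n\le\sigma_n$, so $\zeta_nP_n\le\sigma_n$. Taking the minimum removes no mass on $Z$, and at most $(\sigma_n-\sigma_{n+1})^+$ on $B\setminus Z$. The mass lost in one step is therefore at most

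$$e^{-(\kappa-2\varepsilon)t_n}+K\alpha_ne^{-\varepsilon t_n}.$$

Both terms are summable, the second by comparison with $\int e^{-\varepsilon t}dt$. For large $n_0$, at least half the mass survives forever. Assumption 2 gives $\Pr(s_{n_0}=b)>0$ for large $n_0$. Since $g\ge\iota w(b)>0$ on $B$, (a) follows.

*(ii) A lower bound for all admissible rates.* Fix $\varepsilon>0$. Since $u_n\to-w\le0$, equation (3) shows that $e^{-\varepsilon t_n}d_n$ is eventually nonincreasing in every coordinate. At some large time the law of $s_n$ is positive, so it dominates $c_0e^{-\varepsilon t_n}d_n$ for some $c_0>0$. Because $d_nP_n=d_n$, this domination persists at all later times. Thus $\psi_n\ge c_0e^{-\varepsilon t_n}\delta_n$. By (10), for large $N$,

$$R_N\ge\tfrac12N\,e^{-(\rho+2\varepsilon)t_N}.\tag{12}$$

*(iii) Hitting times.* Let $T_n=\Gamma_n\mathbf 1$ be the expected hitting time of $o$ under $P_n$. For $s'\ne o$, the function $f=\Gamma_n(\cdot,s')$ vanishes at $o$ and satisfies $f-P_nf=\mathbf 1_{s'}$ elsewhere. So $\mathcal E_n(f)=d_n(s')f(s')$, and (11) gives $\Gamma_n(s',s')\le\Lambda_n$. Since $\Gamma_n(s,s')\le\Gamma_n(s',s')$, we get $T_n\le|\mathcal S|\Lambda_n$.

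On $\mathcal S^*$, the hitting times are bounded. To see this, note that $P_n(s,s')T_n(s')\le T_n(s)$ for $s\ne o$, while the mean return time formula gives $P_n(o,s')T_n(s')\le1/d_n(o)$. Apply these along simple paths from $o$ in $G_0$. The probabilities involved are bounded below, because $\mu_n\to\nu^*$.

Outside $\mathcal S^*$ we have $g\ge\iota\rho$, so $\Pr(s_n\notin\mathcal S^*)\le\psi_n/(\iota\rho)$. Together these bounds give

$$\mathbb E\,T_n(s_n)\le K(1+\Lambda_n\psi_n).\tag{13}$$

*(iv) The upper bound.* Put $f_n=\Gamma_n(\bar g_n-\delta_n)$. The equation $f_n-P_nf_n=\bar g_n-\delta_n$ holds away from $o$. It also holds at $o$, since both sides have mean zero under $d_n$. Summing along the trajectory gives

$$R_N-\sum_{n<N}\delta_n=\mathbb Ef_0(s_0)-\mathbb Ef_N(s_N)+\sum_{n=1}^N\mathbb E(f_n-f_{n-1})(s_n).$$

We have $f_N\ge-\delta_NT_N$, and Lemma 1 gives $|f_n-f_{n-1}|\le K\alpha_{n-1}T_n$ pointwise. By (13),

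$$R_N\le\sum_{n<N}\delta_n+K(1+\delta_N\Lambda_N+t_N)+K\sum_{n=1}^N\alpha_{n-1}\Lambda_n\psi_n.$$

For the rates in (b), $\delta_n=n^{-c\rho+o(1)}$ and $\Lambda_n=n^{c\kappa+o(1)}$. Hence $\alpha_{n-1}\Lambda_n\to0$, and the last term is at most $R_N/2+O(1)$. It follows that $R_N\le N^{\max\{0,1-c\rho\}+o(1)}$. The matching lower bound follows from (12) and the monotonicity of $R_N$. This proves (b).

*(v) Optimality.* Any admissible sequence either satisfies the hypothesis of (a), or has $t_N\le(1/\kappa+o(1))\ln N$ along a subsequence. In the first case the exponent is $1$. In the second, (12) makes it at least $1-\rho/\kappa$. It is always nonnegative. Letting $c\uparrow1/\kappa$ in (b) proves (c). $\square$

The algorithm in [1] uses a constant learning rate, which is also too fast.

**Corollary 1** *If $\kappa>0$, then for every sufficiently small constant learning rate $\alpha$, the agent is trapped with positive probability and $R_N$ grows linearly.*

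**Proof:** Repeat the first part of the proof of Theorem 2. For $\alpha\le1$, the limit points of $-\ln\mu_n/t_n$ lie in a compact set independent of $\alpha$. They satisfy (L1) and (L2), and satisfy (L3) up to an error $O(\alpha)$. These conditions are closed, so by Lemma 2 all such limit points approach $m$ uniformly as $\alpha\to0$.

For small $\alpha$, the probability of each action with $\ell>0$ therefore decays geometrically in $n$. An agent in $Z$ at a sufficiently late time then never leaves, with probability at least $1/2$. It is in $Z$ at that time with positive probability, and $g\ge\iota w(b)>0$ there. $\square$

## 5 Worked Examples

**Two states.** Staying at state 1 earns $0$, staying at state 2 earns $-\Delta$, and moving in either direction earns $-C/2$, where $0<\Delta<C/2$. These symbols agree with their earlier definitions. Put $\iota_c=\Delta/(C-\Delta)$. For $\iota<\iota_c$, Proposition 1 gives $\kappa=0$. For $\iota>\iota_c$, the landscape is

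$$m(1,1)=0,\qquad m(2,2)=\rho,\qquad m(1,2)=m(2,1)=\rho+\kappa,$$

$$\rho=\frac\Delta\iota,\qquad\kappa=\frac C2-\frac{(1+\iota)\Delta}{2\iota}.$$

Conditions (L1) and (L2) are immediate. Condition (L3) holds because $g(2,2)=\Delta$ and $g(1,2)+g(2,1)=C$.

With $\alpha_n=(n+1)^{-1/2}$, Theorem 5(a) and (9) give a loss of $\Delta$ per step with positive probability. Letting $\Delta\uparrow\iota C/(1+\iota)$ proves the sharpness claimed in Theorem 3. For $\Delta=1$ and $C=10$, the positive values of $\iota$ tested in [1] give the following.

| $\iota$ | $\gamma$ | $\rho$ | $\kappa$ | Critical $c$ in $\alpha_n=c/(n+1)$ | Optimal regret exponent |
|---|---|---|---|---|---|
| 1/4 | 3/5 | 4 | 5/2 | 2/5 | 0 |
| 1/2 | 1/3 | 2 | 7/2 | 2/7 | 3/7 |
| 1 | 0 | 1 | 4 | 1/4 | 3/4 |

Now put the whole cost $C$ on the move from 1 to 2, and make the return free. This changes $r$ by an element of $\mathcal N$, so the gNG iterates are unchanged. For $\iota>\iota_c$, the agent learns to refuse a move that pays more immediately and leads to the better state. Every discount-optimal policy takes that move. With asymmetric rewards, the gNG can therefore do worse than any discount factor.

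**A random ring.** Consider a navigation task on a cycle of odd length $L$, with independent edge rewards uniform on $[0,1]$. Fix $\iota>0$, and choose $k\ge1$ with $\gamma^k\le(1-\gamma)/2$. Call an edge *isolated* if its reward is at least $2/3$ and the $k$ edges on each side have reward at most $1/3$.

Compared with oscillating on an isolated edge, any walk that first steps away loses discounted value at least $1/3-\gamma^k/(3(1-\gamma))\ge1/6$. So $\ell\ge1/6$ on the moves leaving its endpoints. With probability tending to one as $L\to\infty$, there are at least two isolated edges. One of them is not the best edge, and Lemma 3 gives $\kappa\ge1/6$.

Let $D$ be the difference between the two largest edge rewards, so that $\mathbb ED=1/(L+1)$. Applying (6) to oscillation on the second best edge gives $\iota\rho\le D$. With probability tending to one, the optimal regret exponent is thus at least $1-6D/\iota$. For every fixed $\iota>0$, it tends to $1$ in probability.

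## 6 Summary

In this paper, we showed that the interpolating parameter of the gNG changes the policy that is learned. On reversible navigation tasks, it is exactly the discount factor $(1-\iota)/(1+\iota)$. On general tasks, the gNG converges to the advantage function of a reward with a permanent bonus for rare states. When this bonus creates a trap, the stationary average reward still converges to the optimum, but the mixing time diverges and the agent can be left behind. We determined the exact growth exponent of the mixing time, the critical learning rate, and the optimal regret exponent.

These results are asymptotic and assume an exact critic, so they do not conflict with the finite-sample gains reported in [1]. We have not treated the boundary case $c=1/\kappa$, learning rates tuned to a known horizon, or a critic estimated from the agent's own trajectory.
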